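# A cutoff phenomenon for POD with difference quotients in parabolic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study POD Galerkin approximations of a Neumann boundary control problem for the heat equation on a piecewise smooth domain in two or three dimensions. The control is scalar and bounded, the initial state is zero, and the cost involves a smooth terminal target. The basis is computed in $H^1$ from the implicit Euler optimal states and adjoints and their difference quotients. As the time step $\tau$ tends to zero, a cutoff appears at $(\frac{r}{4\pi^2}+o(1))\ln^2(1/\tau)$ basis functions, where $r\in\{0,1,2\}$ counts the independent compatibility defects. Above the cutoff the reduced controls converge to the optimal control. Below it they converge to the admissible control of least norm. If $r\ge1$, retaining any fixed fraction less than one of the POD energy leads to the second limit. For the state equation with an incompatible, time-analytic flux we also determine the asymptotics of the experimental order of decay in $H^1$, with or without finite elements.

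## 1. Introduction

Error estimates for proper orthogonal decomposition (POD) are simplest if the basis is computed in the energy space $V$ and the snapshots are supplemented by their difference quotients [10, 11]. Hinze and Volkwein [6] carried this technique over to linear-quadratic optimal control. Their eigenvalue estimates require time derivatives in $L^2(0,T;V)$.

Their test examples are of a different kind. A body at temperature zero is heated by a boundary flux that is nonzero from the first instant. This is typical of boundary control, where nothing forces the optimal control to vanish at $t=0$ or $t=T$. In these examples the $V$-topology with difference quotients is the best of four strategies, and combining state and adjoint snapshots gives the best controls. The eigenvalues are fitted by $\lambda_1e^{-\alpha(i-1)}$, with $\alpha$ measured by an *experimental order of decay* (EOD).

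We ask what the method converges to in such examples when the time step $\tau$ is refined. Put $L=\ln(1/\tau)$.

**Main result** (Theorem 4.7): Consider the control problem of Section 2, with flux $u(t)g(t,x)$, target $z$ and optimal control $\bar u$. Discretize it in time only, and compute the POD basis from the discrete optimal states, adjoints and their difference quotients. Let
$$r=\dim\operatorname{span}\{\bar u(0)g(0),\ \partial_{\mathbf n}z-\bar u(T)g(T)\}.$$
There is an index $\ell_*=(\frac{r}{4\pi^2}+o(1))L^2$ such that the reduced optimal controls of rank $\ell$ satisfy
$$\bar u^\ell_\tau\to\begin{cases}\bar u&\text{if }(\ell-\ell_*)/L\to+\infty,\\ u_\circ&\text{if }(\ell-\ell_*)/L\to-\infty,\end{cases}$$
where $u_\circ$ is the admissible control of least norm. If $r\ge1$, the smallest basis that captures a fixed fraction of the energy, say $99.99\,\%$, gives the limit $u_\circ$.

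The leading modes are spent on a boundary layer in time. After rescaling, their eigenvalues tend to multiples of those of a Hankel matrix of Catalan numbers. We prove that $r=1$ in the control example of [6]. For the state equation with an incompatible, time-analytic flux, Theorem 5.1 shows that the exponential fit is valid on the scale $\ell\asymp L^2$ beyond the cutoff. Its exponent is $\pi^2/L$, so it is determined by the discretization alone.

We comment on earlier work. Convergence of the POD spectrum under time refinement is proved for regular solutions in [11], and a-priori estimates for controls are surveyed in [1]. Whether difference quotients should be used is discussed in [3, 4, 7, 9]. In particular, [9] shows that they give optimal pointwise bounds, which can fail without them. For subdiffusion with nonsmooth data, [8, Remark 3.2] has upper bounds containing negative powers of $\tau$. We are not aware of an earlier proof that difference quotients can force a wrong limit, or of a determination of the rank needed to prevent this.

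Several tools are classical. Root-exponential eigenvalue asymptotics for Hankel matrices are due to Widom [14], and related upper bounds for Gramians are given in [13]. Bounding singular values by rational functions is the method of [2], where rates of the form $\pi^2/\ln(\cdot)$ occur as upper bounds. Graded zeros go back to Newman [12].

Section 2 states the control problem and Section 3 its discretization. The cutoff is proved in Section 4. Section 5 treats the decay of the eigenvalues and the examples of [6].

## 2. The linear-quadratic boundary control problem

Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$, with boundary $\Gamma$ and outer normal $\mathbf n$. We assume that there is a Lipschitz function $\rho:\Gamma\to[0,1]$ such that

- the surface measure of $\{\rho<\delta\}$ is at most $C\delta$ for all $\delta>0$;
- $\Gamma_0=\{\rho>0\}$ is a $C^2$ hypersurface with bounded curvatures;
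- $(x,s)\mapsto x-s\mathbf n(x)$ maps $\{x\in\Gamma_0,\ 0<s<\rho(x)\}$ injectively into $\Omega$.

This covers $C^2$ domains. It also covers Lipschitz polyhedra and the annular cylinder of [6], with $\rho$ a small multiple of the distance to the edges. Let $\mathcal G$ be the space of functions in $C^1(\Gamma_0)$ that are bounded together with their gradient. Constants $c,C>0$ may depend on the data, but not on discretization parameters.

Set $H=L^2(\Omega)$, $V=H^1(\Omega)$ and
$$\langle Av,w\rangle=a(v,w)=\int_\Omega\nabla v\cdot\nabla w,\qquad \langle v,w\rangle_V=a(v,w)+\langle v,w\rangle_H .$$
Let $0=\omega_0<\omega_1\le\dots$ be the eigenvalues of $A$, with $H$-orthonormal eigenfunctions $e_n$. Weyl's bound gives
$$\#\{n:\omega_n\le x\}\le Cx^{3/2}\qquad(x\ge1).\tag{2.1}$$
We use the spectral measures and norms
$$\nu_f=\sum_n\langle f,e_n\rangle^2\delta_{\omega_n},\qquad |f|_\alpha^2=\int(1+\omega)^\alpha\,d\nu_f .$$
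For $\alpha=1,0,-1$ these are the norms of $V,H,V'$.

Define $B:L^2(\Gamma)\to V'$ by $\langle B\phi,v\rangle=\int_\Gamma\phi v$. Applying the trace inequality
$$\|v\|_{L^2(\Gamma)}^2\le C\|v\|_H\|v\|_V\tag{2.2}$$
to $v=\sum_{\omega_n\le x}\langle B\phi,e_n\rangle e_n$, we obtain
$$\nu_{B\phi}([0,x])\le C\|\phi\|_{L^2(\Gamma)}^2\,x^{1/2}\qquad(x\ge1).\tag{2.3}$$
In particular $|B\phi|_{-3/5}\le C\|\phi\|_{L^2(\Gamma)}$.

Let $g\in C^1([0,T];L^2(\Gamma))$ with $g(0),g(T)\in\mathcal G$, and write $b=Bg$. Let $z\in C^2(\overline\Omega)$, $\sigma>0$ and $\mathcal U=L^2(0,T)$. For real numbers $u_a<u_b$ put $\mathcal U_{\rm ad}=\{u\in\mathcal U:u_a\le u\le u_b\}$. We consider
$$\min_{u\in\mathcal U_{\rm ad}}\ \frac12\|y(T)-z\|_H^2+\frac\sigma2\|u\|_{\mathcal U}^2\quad\text{s.t.}\quad y_t+Ay=u(t)b(t),\quad y(0)=0.\tag{P}$$
Here $y(T)=Su=\int_0^Tu(t)K(t)\,dt$ with $K(t)=e^{-(T-t)A}b(t)$. The unique solution satisfies
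$$\bar u(t)=\operatorname{proj}_{[u_a,u_b]}\big(\sigma^{-1}\langle K(t),q\rangle\big),\qquad q=z-S\bar u.\tag{2.4}$$

We have $|K(t)|_{19/15}\le C(T-t)^{-14/15}$ and $Az=-\Delta z+B\partial_{\mathbf n}z$. Hence $|q|_{19/15}<\infty$, and $\bar u$ is continuous on $[0,T]$ by (2.4). We can therefore define the *compatibility defects* of the state and the adjoint,
$$g_1=\bar u(0)g(0),\qquad g_2=\partial_{\mathbf n}z-\bar u(T)g(T).$$
Both belong to $\mathcal G$. Let $\mathsf G$ be their Gram matrix in $L^2(\Gamma)$, so that $r=\operatorname{rank}\mathsf G$.

The following lemma is the argument of [6, Theorem 4.7].

**Lemma 2.1.** *Let $S_1,S_2:\mathcal U\to H$ be bounded and linear. Let $u_i$ minimize $\frac12\|S_iu-z\|_H^2+\frac\sigma2\|u\|_{\mathcal U}^2$ over $\mathcal U_{\rm ad}$, and put $q_i=z-S_iu_i$. Then*
$$\|u_1-u_2\|_{\mathcal U}\le C_\sigma\big(\|(S_1-S_2)u_1\|_H+\|(S_1-S_2)^*q_1\|_{\mathcal U}\big).$$

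*Proof.* Put $e=u_1-u_2$. The sum of the two variational inequalities gives
$$\sigma\|e\|^2\le\langle(S_1-S_2)^*q_1,e\rangle+\langle q_1-q_2,S_2e\rangle .$$
Since $q_1-q_2=-S_2e-(S_1-S_2)u_1$, the last term is at most $\frac14\|(S_1-S_2)u_1\|^2$. ☐

## 3. The POD Galerkin discretization

### 3.1. The time discretization

Let $\tau=T/m\le1/4$ and $t_j=j\tau$. Write $\bar\partial v_j=(v_j-v_{j-1})/\tau$ and $\|v\|_{\tau,X}^2=\tau\sum_{j=1}^m\|v_j\|_X^2$. In a closed subspace $W\subset V$ the implicit Euler scheme is
$$\langle\bar\partial v_j,\psi\rangle_H+a(v_j,\psi)=\langle f_j,\psi\rangle\qquad(\psi\in W,\ 1\le j\le m).\tag{3.1}$$
The usual energy estimate holds uniformly in $W$:
$$\max_j\|v_j\|_H+\|v\|_{\tau,V}\le C\big(\|v_0\|_H+\|f\|_{\tau,W'}\big).\tag{3.2}$$
For $R=(I+\tau A)^{-1}$, the inequality $(1+\tau\omega)^n\ge1+t_n\omega$ yields
$$|R^nv|_{\alpha+2\theta}\le Ct_n^{-\theta}|v|_\alpha\qquad(0\le\theta\le1,\ 1\le n\le m).\tag{3.3}$$

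As in [5], we do not discretize the control. Let $S_\tau u$ be the final value of (3.1) for $W=V$, $v_0=0$ and $f_j=u_jb(t_j)$, where $u_j$ is the mean of $u$ on $(t_{j-1},t_j]$. The kernel of $S_\tau$ on this interval is $K_\tau(t)=R^{m-j+1}b(t_j)$.

Let $\bar u_\tau$ solve (P) with $S_\tau$ in place of $S$, and denote its states by $y_j$. It satisfies (2.4) with $K_\tau$ and $q_\tau=z-y_m$. The adjoint states are $p_j=R^{m-j}q_\tau$.

### 3.2. The POD method

We use the ensemble called $\mathcal V_3$ in [6]:
$$\{y_j,\ p_j\}_{j=0}^m\ \cup\ \{\bar\partial y_j,\ \bar\partial p_j\}_{j=1}^m .$$
Let $\mathcal Y$ be the operator into $V$ whose columns are these elements multiplied by $\sqrt\tau$. The POD eigenvalues are $\lambda_i=s_i(\mathcal Y)^2$, where $s_i$ denotes the singular values. We do not normalize them. The captured energy is
$$E(\ell)=\sum_{i\le\ell}\lambda_i\Big/\sum_i\lambda_i .$$
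The space $V^\ell$ is spanned by the first $\ell$ left singular vectors, and $\mathcal P^\ell$ is the $V$-orthogonal projection onto it. If $\ell$ exceeds the rank of $\mathcal Y$, then $V^\ell$ is its range and $\lambda_\ell=0$.

### 3.3. The POD Galerkin scheme

Taking $W=V^\ell$ in the definition of $S_\tau$ gives an operator $S_\tau^\ell$ and a reduced optimal control $\bar u_\tau^\ell$. The next proposition holds for any ensemble. Its part a) follows the energy argument of [10] and the discrete Sobolev argument of [9].

**Proposition 3.1.**

a) *Let $v$ solve (3.1) in a space $W\supset V^\ell$, and let all $v_j$ and $\bar\partial v_j$ belong to the ensemble. Let $v^\ell$ solve (3.1) in $V^\ell$, starting from the $H$-projection of $v_0$. Then*
$$\max_j\|v_j-v_j^\ell\|_H^2+\|v-v^\ell\|_{\tau,V}^2\le C\lambda_{\ell+1}.$$

b) *Suppose that $\lambda_\ell>0$ and that $\mathcal Y$ has norm at most $C$ as an operator into $H$. Then the solution of (3.1) in $V^\ell$ with $v_0^\ell=0$ and $f_j=B\phi_j$ satisfies*
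$$\max_j\|v_j^\ell\|_H+\|v^\ell\|_{\tau,V}\le C\lambda_\ell^{-1/4}\|\phi\|_{\tau,L^2(\Gamma)}.$$

*Proof.* a) Put $\varrho_j=(I-\mathcal P^\ell)v_j$. Write $v_j$ as the mean of $v_0,\dots,v_m$ plus a combination of difference quotients with coefficients of modulus at most $\tau$. This shows that $v_j=\mathcal Yc$ with $|c|^2\le T^{-1}+T$. Hence $\|\varrho_j\|_V^2\le C\lambda_{\ell+1}$.

By (2.1), the embedding $V\to V'$ has finite squared Hilbert–Schmidt norm $\sum_n(1+\omega_n)^{-2}$. Therefore
$$\|\bar\partial\varrho\|_{\tau,V'}^2\le C\|(I-\mathcal P^\ell)\mathcal Y\|^2=C\lambda_{\ell+1}.$$
The sequence $\mathcal P^\ell v_j-v_j^\ell$ solves (3.1) in $V^\ell$ with right-hand side $\varrho_j-\bar\partial\varrho_j$. Its initial $H$-norm is at most $\|\varrho_0\|_H$. Now apply (3.2).

b) Every $\psi\in V^\ell$ equals $\mathcal Yc$ with $|c|\le\lambda_\ell^{-1/2}\|\psi\|_V$. Thus $\|\psi\|_H\le C\lambda_\ell^{-1/2}\|\psi\|_V$, and (2.2) gives $\|\psi\|_{L^2(\Gamma)}\le C\lambda_\ell^{-1/4}\|\psi\|_V$. Apply (3.2) again. ☐

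## 4. POD error estimates and the cutoff

By Proposition 3.1, the reduced model is accurate if $\lambda_{\ell+1}$ is small, and it hardly responds to boundary data if $\lambda_\ell$ is large. We must find where the eigenvalues pass from large to small.

### 4.1. The spectral measure of a boundary source

**Lemma 4.1.** *Let $\phi\in\mathcal G$, $\operatorname{Re}k>0$ and $\beta=\operatorname{Re}k/|k|$. Then*
$$\left|\int\frac{d\nu_{B\phi}(\omega)}{\omega+k^2}-\frac{\|\phi\|^2_{L^2(\Gamma)}}{k}\right|\le\frac{C_\phi}{\beta^2|k|^2}.$$

*Proof.* Taking the real part of $\omega/k+k$ shows that
$$|\omega+k^2|\ge\beta(\omega+|k|^2)\qquad(\omega\ge0).\tag{4.1}$$
This settles the case $|k|\le1$.

Let $|k|\ge1$. All pairings are extended bilinearly, and we put $\|v\|_k^2=\|\nabla v\|_H^2+|k|^2\|v\|_H^2$. We may multiply $\rho$ by a small constant. The metric in the normal coordinates $(x,s)$ is then uniformly equivalent to the product metric. The Jacobian $J$ satisfies $J(x,0)=1$ and $|\partial_sJ|\le C$.

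Let $\chi$ be Lipschitz, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define
$$G(x,s)=\phi(x)\big(1-\chi(|k|\rho(x))\big)\chi\big(s/\rho(x)\big),\qquad w=k^{-1}Ge^{-ks}.$$
Extended by zero, $w$ belongs to $V$. On $Q=\{\rho\ge1/(4|k|),\ 0<s<\rho\}$ we have $|G|+|\nabla G|\le CF$, where
$$F=1+|k|\mathbf 1_{\{\rho<1/|k|\}}+s/\rho^2\le3/\rho.$$
Since $\int_{\{\rho\ge\delta\}}\rho^{-2}\le C/\delta$, it follows that
$$\int_QF^2e^{-2\beta|k|s}\le\frac C\beta,\qquad\int_QFe^{-2\beta|k|s}\le\frac{C}{\beta^2|k|}.\tag{4.2}$$

For smooth $v$,
$$\langle(A+k^2)w,v\rangle=-\iint GJ\,\partial_s(e^{-ks}v)\,ds\,dx+k^{-1}\int_\Omega e^{-ks}\nabla G\cdot\nabla v .$$
Integrating by parts in $s$, we find for the residual $\mathfrak r=B\phi-(A+k^2)w$ that
$$|\langle\mathfrak r,v\rangle|\le C\int_{\Gamma\cap\{\rho<1/|k|\}}|v|+C\int_QFe^{-\beta|k|s}\big(|v|+|k|^{-1}|\nabla v|\big).$$
This extends to $v\in V$. By (2.2) and (4.2),
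$$|\langle\mathfrak r,v\rangle|\le C\beta^{-1/2}|k|^{-1}\|v\|_k,\qquad|\langle\mathfrak r,w\rangle|\le C\beta^{-2}|k|^{-2}.$$
For the second bound we used $|w|+|k|^{-1}|\nabla w|\le C|k|^{-1}e^{-\beta|k|s}$. Finally,
$$\langle B\phi,(A+k^2)^{-1}B\phi\rangle=\langle B\phi,w\rangle+\langle\mathfrak r,w\rangle+\langle\mathfrak r,(A+k^2)^{-1}\mathfrak r\rangle.$$
The first term is $\|\phi\|^2_{L^2(\Gamma)}/k+O(|k|^{-2})$. The last is $O(\beta^{-2}|k|^{-2})$ by (4.1). ☐

### 4.2. The POD of a layer

For $f\in V'$ put $f^\circ=f-\langle f,e_0\rangle e_0$, and define
$$\mathcal L_f:l^2\to V,\qquad\mathcal L_fc=\sqrt\tau\sum_{j\ge1}c_jR^jf^\circ.$$
Summing a geometric series gives
$$\|\mathcal L_f\|_{HS}^2=\int_{\omega>0}\frac{1+\omega}{\omega(2+\tau\omega)}\,d\nu_f.\tag{4.3}$$
If $\mathcal L_f$ is regarded as an operator into $H$, the factor $1+\omega$ is absent. Using (2.3), we obtain
$$\|\mathcal L_f\|_{HS}\le C\|f\|_H,\qquad\|\mathcal L_{B\phi}\|_{HS}\le C\tau^{-1/4}\|\phi\|_{L^2(\Gamma)},\qquad\|\mathcal L_f\|_{HS(l^2,H)}\le C|f|_{-1}.\tag{4.4}$$

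With the Catalan numbers $\mathrm{Cat}_n=\binom{2n}{n}/(n+1)$, define the Hankel matrix
$$\mathcal C_{ij}=\frac1\pi\int_0^\infty\frac{\sqrt x\,dx}{(1+x)^{i+j}}=\frac{\mathrm{Cat}_{i+j-2}}{2\cdot4^{i+j-2}}\qquad(i,j\ge1).$$
It is positive definite with trace $1/\sqrt2$. Let $\mu_1\ge\mu_2\ge\dots>0$ be its eigenvalues.

**Lemma 4.2.** *For fixed $\phi,\phi'\in\mathcal G$,*
$$\big\|\mathcal L_{B\phi}^*\mathcal L_{B\phi'}-\tau^{-1/2}\langle\phi,\phi'\rangle_{L^2(\Gamma)}\,\mathcal C\big\|\le C,\qquad\|\mathcal L_{B\phi}\|_{HS}^2=\frac{\|\phi\|_{L^2(\Gamma)}^2}{\sqrt{2\tau}}+O(1).$$

*Proof.* The second statement follows from (4.3) and Lemma 4.1 with $k^2=2/\tau$.

For the first, polarization allows us to take $\phi=\phi'$ of norm one. The $H$-part of the inner product in $V$ contributes a bounded operator, by (4.4). The remaining matrix has entries $\tau\int F_{i+j}\,d\nu_{B\phi}$, where $F_n(\omega)=\omega(1+\tau\omega)^{-n}$. Replacing $d\nu_{B\phi}$ by $d\nu^0=d\omega/(\pi\sqrt\omega)$ gives exactly $\tau^{-1/2}\mathcal C_{ij}$. Also $\int(\omega+k^2)^{-1}d\nu^0=1/k$.

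Represent $F_n$, $n\ge2$, by Cauchy's formula on the rays $\arg\zeta=\pm\pi/4$. Lemma 4.1 with $k^2=-\zeta$ yields
$$\tau\left|\int F_n\,d(\nu_{B\phi}-\nu^0)\right|\le C\int_0^\infty\frac{\tau\,dx}{(1+\tau x/\sqrt2)^n}\le\frac C{n-1}.$$
By Hilbert's inequality, the matrix $(1/(i+j-1))$ is bounded on $l^2$. ☐

To count eigenvalues we introduce the unit vectors
$$\mathbf v(\xi)=\sqrt{1-\zeta(\xi)^2}\,\big(\zeta(\xi)^{j-1}\big)_{j\ge1},\qquad\zeta(\xi)=\frac{2-\tau e^\xi}{2+\tau e^\xi}\qquad(\xi\in\mathbb R).$$
They satisfy $\langle\mathbf v(\xi),\mathbf v(\xi')\rangle=1/\cosh\frac{\xi-\xi'}2$. For distinct nodes $\xi_i$, Cauchy's determinant formula gives
$$\operatorname{dist}\big(\mathbf v(\xi),\operatorname{span}_i\mathbf v(\xi_i)\big)=\prod_i\tanh\frac{|\xi-\xi_i|}2.\tag{4.5}$$
For a finite measure $\mathfrak m$ on $\mathbb R$ put
$$D_\ell(\mathfrak m)=\inf_{\dim Z\le\ell}\int\operatorname{dist}(\mathbf v(\xi),Z)^2\,d\mathfrak m(\xi).$$

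With $\xi(\omega)=\ln\frac{2\omega}{2+\tau\omega}$ we have $\zeta(\xi(\omega))=(1+\tau\omega)^{-1}$. The rows of $\mathcal L_f$ in the eigenbasis of $A$ are thus multiples of the vectors $\mathbf v(\xi(\omega_n))$. Consequently
$$\sum_{i>\ell}s_i(\mathcal L_f)^2=D_\ell(\mathfrak m_f),\tag{4.6}$$
where $\mathfrak m_f$ is the image of the measure in (4.3) under $\omega\mapsto\xi(\omega)$.

We also note that $(2+\tau\omega)^{-1}=e^{\xi(\omega)}/(2\omega)\le\frac12$. Hence any measure with $\nu([0,x])\le Cx^{1/2}$ for $x\ge1$ satisfies
$$\int_{\xi(\omega)\le\xi+1}\frac{d\nu}{2+\tau\omega}\le C\int\frac{e^\xi\,d\nu}{\omega+e^\xi}\le Ce^{\xi/2}\qquad(\xi\ge0).\tag{4.7}$$

**Lemma 4.3.** *Let $\varphi$ be continuous on $[0,\infty)$, and let $L\to\infty$ be a parameter. Let $\mathfrak m_L$ be measures on $[0,L+C]$ with*
$$\mathfrak m_L([\xi,\xi+1])\le e^{L\varphi(\xi/L)+o(L)},\qquad\mathfrak m_L([\xi,\xi+L^{-2}])\ge e^{L\varphi(\xi/L)-o(L)}.\tag{4.8}$$
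*The first bound is assumed uniformly on $[0,L+C]$, and the second uniformly for $\xi/L$ in compact subsets of $(0,1)$. If $\ell/L^2\to\kappa\in(0,\infty)$, then $L^{-1}\ln D_\ell(\mathfrak m_L)\to\Phi$, where $\Phi$ is determined by*
$$\int_0^1(\varphi(x)-\Phi)_+\,dx=\pi^2\kappa .$$

*Proof.* Let $\Psi(t)=2\ln\coth(|t|/2)$, so that $\int_{\mathbb R}\Psi=\pi^2$. Put $\Psi_L=\min\{\Psi,\Psi(L^{-2})\}$.

Given $0\le\mathfrak n\in C_c(\mathbb R)$, divide each interval $[j,j+1]$, $j\in\mathbb Z$, into $n_j=\lfloor L\mathfrak n(j/L)\rfloor$ equal cells, and choose any node $\xi_i$ in each cell. There are $N=(\int\mathfrak n+o(1))L^2$ nodes. The sum $\sum_i\Psi_L(\xi-\xi_i)$ differs from $\sum_jn_j\int_j^{j+1}\Psi_L(\xi-t)\,dt$ by at most the total variation of $\Psi_L$, which is $O(\ln L)$. By uniform continuity of $\mathfrak n$,
$$\sum_i\Psi_L(\xi-\xi_i)=\pi^2L\,\mathfrak n(\xi/L)+o(L),\tag{4.9}$$
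uniformly in $\xi$ and in the choice of nodes. Fix $\epsilon>0$.

*Upper bound.* Choose $\mathfrak n$ with $\int\mathfrak n<\kappa$ and $\pi^2\mathfrak n\ge\varphi-\Phi-\epsilon$ on $[0,1]$. Then $N\le\ell$ for large $L$. Take $Z=\operatorname{span}_i\mathbf v(\xi_i)$. Combining (4.5), (4.8) and (4.9) on $O(L)$ unit intervals gives $D_\ell\le e^{(\Phi+\epsilon)L+o(L)}$.

*Lower bound.* Choose $\mathfrak n$ supported in $(0,1)$, with $\int\mathfrak n>\kappa$ and $\pi^2\mathfrak n\le\varphi-\Phi+\epsilon$ on its support. Then $N>\ell$ for large $L$. Let $\dim Z\le\ell$. Let $I_i$ be the closed interval of length $L^{-2}$ in the middle of the $i$-th cell, and let $\xi_i$ minimize $\operatorname{dist}(\mathbf v(\cdot),Z)$ on $I_i$.

These nodes are at least $c/L$ apart. By (4.5) and (4.9), the distance $d_i$ of $\mathbf v(\xi_i)$ from the span of the other node vectors satisfies
$$d_i^2\ge e^{-\pi^2L\mathfrak n(\xi_i/L)-o(L)}.$$
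There is a unit vector $w=\sum_ic_i\mathbf v(\xi_i)$ orthogonal to $Z$. Since $|c_i|d_i\le1$,
$$1=\sum_ic_i\langle w,\mathbf v(\xi_i)\rangle\le\sum_i\operatorname{dist}(\mathbf v(\xi_i),Z)/d_i .$$
For some $i$ the distance is therefore at least $d_i/N$ throughout $I_i$. The integral in the definition of $D_\ell$ is at least $\mathfrak m_L(I_i)d_i^2/N^2\ge e^{(\Phi-\epsilon)L-o(L)}$. ☐

For $\varphi(x)=x/2$ the lemma gives
$$\Phi(\kappa)=\begin{cases}\frac12-\pi\sqrt\kappa,&\kappa\le\frac1{4\pi^2},\\[2pt]\frac14-\pi^2\kappa,&\kappa\ge\frac1{4\pi^2}.\end{cases}\tag{4.10}$$
We recover the following instance of Widom's asymptotics [14].

**Lemma 4.4.** *$\ln\mu_\ell=-(\pi+o(1))\sqrt\ell$ as $\ell\to\infty$.*

*Proof.* Take $L=4\pi\sqrt\ell$ and $\tau=e^{-L}$. Then $\tau^{-1/2}\mathcal C=\int\mathbf v\mathbf v^\top d\mathfrak m$, where $\mathfrak m$ is the image of $d\nu^0/(2+\tau\omega)$. Its density on $\xi<L+\ln2$ is $\sqrt\omega/(2\pi)\ge e^{\xi/2}/(2\pi)$.

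The part $\xi<0$ has bounded mass. By (4.7), the rest satisfies (4.8) with $\varphi(x)=x/2$. Since $\Phi(1/(16\pi^2))=\frac14$, the tails $T_\ell=\sum_{i>\ell}\mu_i$ equal $e^{-(\pi+o(1))\sqrt\ell}$. Now use
$$(T_\ell-T_{4\ell})/(3\ell)\le\mu_\ell\le T_{\ell-1}.\tag{4.11}$$
☐

### 4.3. The optimal snapshots

**Lemma 4.5.** *We have $|q_\tau|_{19/15}\le C$ and $\|\bar u-\bar u_\tau\|_{L^\infty(0,T)}\le C\tau^{1/3}$.*

*Proof.* For $x\ge0$ we have $0\le(1+x)^{-n}-e^{-nx}\le\frac12nx^2(1+x)^{-n}$, so this difference is at most $C\min\{x,1/n\}$. For $t_{n-1}\le t<t_n$ and $t>0$ it follows that
$$|e^{-t\omega}-(1+\tau\omega)^{-n}|\le C\min\{1,\tau\omega\}\min\{1,(t\omega)^{-1}\}.$$
Together with (3.3) and the regularity of $g$, this gives for $0\le\theta\le1$
$$|K_\tau(t)|_{2\theta-3/5}\le C(T-t)^{-\theta},\qquad|K(t)-K_\tau(t)|_{2\theta-19/15}\le C\tau^{1/3}(T-t)^{-\theta}.$$
The controls are bounded, so the first inequality with $\theta=14/15$ bounds $|q_\tau|_{19/15}$. The second, with $\theta=14/15$ and $\theta=0$, gives
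$$|(S-S_\tau)\bar u|_{3/5}+\|(S-S_\tau)^*q\|_{L^\infty}\le C\tau^{1/3}.$$

By Lemma 2.1, $e=\bar u-\bar u_\tau$ satisfies $\|e\|_{\mathcal U}\le C\tau^{1/3}$. The two projection formulas imply
$$\|e\|_{L^\infty}\le C\tau^{1/3}+C|S_\tau e|_{3/5}\le C\tau^{1/3}+C\int_0^T(T-t)^{-3/5}|e(t)|\,dt.$$
The integral is at most $C\delta^{2/5}\|e\|_{L^\infty}+C_\delta\|e\|_{\mathcal U}$. Choose $\delta$ small. ☐

We add zero columns to $\mathcal Y$ so that its domain is $l^2\times l^2\times\mathbb R^{2m+2}$. The first two blocks have the columns $\sqrt\tau\,\bar\partial y_j$ and $\sqrt\tau\,\bar\partial p_{m+1-j}$ for $j\le m$.

**Proposition 4.6.** *With $\mathcal L=(\mathcal L_{Bg_1},\mathcal L_{Bg_2},0)$ we have $\|\mathcal Y-\mathcal L\|_{HS}\le C$. In particular, $\mathcal Y$ has bounded Hilbert–Schmidt norm as an operator into $H$.*

*Proof.* The third block has bounded Hilbert–Schmidt norm by (3.2) and Lemma 4.5. Since $\bar\partial p_j=R^{m-j+1}Aq_\tau$, estimate (3.3) gives $|\bar\partial p_j|_{3/5}\le Ct_{m-j+1}^{-2/3}$. Let $f_j=(\bar u_\tau)_jb(t_j)$. The projection formula then yields $|\bar\partial f_j|_{-3/5}\le Ct_{m-j+1}^{-2/3}$ for $j\ge2$.

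Taking differences in the state equation, we get
$$\bar\partial y_j=R^jf_1+w_j,\qquad w_j=\tau\sum_{i=2}^jR^{j-i+1}\bar\partial f_i.\tag{4.12}$$
Fix $\theta\in(\frac16,\frac15)$. By (3.3) and $t_{m-i+1}\ge\max\{t_{j-i+1},t_{m-j+1}\}$,
$$\|w_j\|_V\le C\tau\sum_{i=2}^jt_{j-i+1}^{-4/5}\,t_{m-i+1}^{-2/3}\le Ct_{m-j+1}^{\theta-2/3},\qquad\|w_m\|_H\le C\tau\sum_{n=1}^mt_n^{-3/10-2/3}\le C.$$
Thus $\|w\|_{\tau,V}+\|\bar\partial y_m\|_H\le C$.

Lemma 4.5 and $Ay_m=f_m-\bar\partial y_m$ now show that
$$f_1=B(g_1+\phi_1),\qquad Aq_\tau=B(g_2+\phi_2)+(\bar\partial y_m-\Delta z),\qquad\|\phi_i\|_{L^2(\Gamma)}\le C\tau^{1/3}.$$
By (4.4), the operators $\mathcal L_{f_1}-\mathcal L_{Bg_1}$ and $\mathcal L_{Aq_\tau}-\mathcal L_{Bg_2}$ have bounded Hilbert–Schmidt norms.

It remains to compare $\mathcal L_f$ with the operator having the columns $\sqrt\tau R^jf$ for $j\le m$. The omitted columns form $\mathcal L_{R^mf}$, and the constant mode contributes $\sqrt T|\langle f,e_0\rangle|$. Both have Hilbert–Schmidt norm at most $C|f|_{-1}$, by (3.3) and (4.4). The last assertion follows from (4.4). ☐

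### 4.4. The cutoff

Let $\eta_1\ge\eta_2\ge\dots$ be the positive eigenvalues of $\mathsf G\otimes\mathcal C$, with $\eta_i=0$ if $r=0$. Define
$$\ell_*=\#\{i:\lambda_i>1\}.$$

**Theorem 4.7.** *Under the assumptions of Section 2, let $\tau\to0$ and $L=\ln(1/\tau)$.*

a) *The POD eigenvalues satisfy*
$$\sup_i\big|\sqrt{\lambda_i}-\tau^{-1/4}\sqrt{\eta_i}\big|\le C,\qquad\ell_*=\Big(\frac r{4\pi^2}+o(1)\Big)L^2 .$$

b) *For all $\ell\ge1$,*
$$\|\bar u_\tau^\ell-\bar u\|_{\mathcal U}\le C\big(\lambda_{\ell+1}^{1/2}+\tau^{1/3}\big),\qquad\lambda_\ell^{1/4}\,\|\bar u_\tau^\ell-u_\circ\|_{\mathcal U}\le C .$$

c) *If $(\ell-\ell_*)/L\to+\infty$, then $\bar u_\tau^\ell\to\bar u$ in $\mathcal U$. If $(\ell-\ell_*)/L\to-\infty$, then $\bar u_\tau^\ell\to u_\circ$ in $\mathcal U$.*

d) *Let $r\ge1$ and $0<E_0<1$. The smallest $\ell$ with $E(\ell)\ge E_0$ stays bounded, and for this $\ell$ we have $\|\bar u_\tau^\ell-u_\circ\|_{\mathcal U}=O(\tau^{1/8})$.*

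*Proof.* a) By Lemma 4.2, the first two blocks of $\mathcal L^*\mathcal L$ equal $\tau^{-1/2}\mathsf G\otimes\mathcal C$ up to an operator of bounded norm. Weyl's perturbation inequality and Proposition 4.6 give the first assertion.

Let $N(\theta)=\#\{i:\lambda_i>\theta\}$. By Lemma 4.4,
$$\#\{i:\eta_i>c\sqrt\tau\}=\Big(\frac r{4\pi^2}+o(1)\Big)L^2$$
for each fixed $c>0$. Hence $N(\Theta)$ has the same asymptotics for every sufficiently large fixed $\Theta$. The formula for $\ell_*=N(1)$ follows once we prove
$$0\le N(\theta)-N(\Theta)\le C_{\theta,\Theta}\,L\qquad(0<\theta<\Theta).\tag{4.13}$$

The points $\xi(\omega_n)$, $n\ge1$, lie in an interval of length $O(L)$. Choose an $\epsilon$-net of this interval with $n_\epsilon\le CL/\epsilon$ points $\xi_i$. Let $\mathfrak b$ be the Blaschke product with zeros $\zeta(\xi_i)$. Its modulus at $\zeta(\xi)$ is the product in (4.5). Hence $\mathfrak b(R)$ has norm at most $\epsilon$ on the functions of mean zero in $V$.

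Identify $c\in l^2$ with $\sum_jc_j\zeta^{j-1}$. Multiplication by $\mathfrak b$ in the first two blocks is an isometry $\mathcal M$ whose range has codimension $2n_\epsilon$. It satisfies $\mathcal L\mathcal M=\mathfrak b(R)\mathcal L$. Therefore $s_{i+2n_\epsilon}(\mathcal L)\le\epsilon s_i(\mathcal L)$.

Take $i=N(\Theta)+1$, and use $s_{n+1}(\mathcal Y-\mathcal L)\le C/\sqrt{n+1}$. We obtain
$$s_{i+2n_\epsilon+n}(\mathcal Y)\le\epsilon(\sqrt\Theta+C)+C/\sqrt{n+1}.$$
The right-hand side is at most $\sqrt\theta$ for suitable $\epsilon$ and $n$ independent of $\tau$. This proves (4.13).

b) Apply Proposition 3.1 a) to the states and, with time reversed, to the adjoints. This gives
$$\|(S_\tau-S_\tau^\ell)\bar u_\tau\|_H+\|(S_\tau-S_\tau^\ell)^*q_\tau\|_{\mathcal U}\le C\lambda_{\ell+1}^{1/2}.$$
Lemmas 2.1 and 4.5 yield the first estimate. If $\lambda_\ell>0$, Propositions 3.1 b) and 4.6 give $\|S_\tau^\ell\|\le C\lambda_\ell^{-1/4}$. The second estimate is then Lemma 2.1 with $S_1=0$, for which $u_1=u_\circ$.

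c) By (4.13), $\lambda_{\ell+1}\to0$ in the first case and $\lambda_\ell\to\infty$ in the second. Apply b).

d) Lemma 4.2 and Proposition 4.6 give $\sqrt\tau\sum_i\lambda_i\to\operatorname{tr}\mathsf G/\sqrt2=\sum_i\eta_i$. For fixed $\ell$, part a) therefore implies
$$E(\ell)\to\sum_{i\le\ell}\eta_i\Big/\sum_i\eta_i.\tag{4.14}$$
This limit exceeds $E_0$ for some fixed $\ell_0$. For small $\tau$ the selected rank is at most $\ell_0$, so that $\lambda_\ell\ge c\tau^{-1/2}$. Apply b). ☐

**Remark 4.8.**

a) If $r=0$, then $\sum_i\lambda_i\le C$, and every choice $\ell\to\infty$ gives convergence to $\bar u$. If $r=1$, the limit in (4.14) is $\sqrt2\sum_{i\le\ell}\mu_i$. It depends neither on the domain nor on the data.

b) The sum of the eigenvalues also stays bounded if the POD is computed in $H$, or if the difference quotients are omitted. Of the four strategies compared in [6], only the one studied here has diverging eigenvalues.

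c) An absolute tolerance avoids the wrong limit. The smallest $\ell$ with $\lambda_{\ell+1}\le\epsilon^2$ gives the error $O(\epsilon+\tau^{1/3})$. By (4.13) it equals $\ell_*+O_\epsilon(L)$. ◊

## 5. Consequences for the test examples

### 5.1. The decay of the eigenvalues

We now consider the state equation $y_t+Ay=Bg(t)$, $y(0)=0$, as in Run 1 of [6]. We assume that $g:[0,T]\to L^2(\Gamma)$ extends holomorphically to a neighbourhood of $[0,T]$, and that $0\ne g(0)\in\mathcal G$.

The states $y_j$ are computed by (3.1) with $f_j=Bg(t_j)$ in a space $V_h$. Either $h=0$ and $V_h=V$, or $V_h\subset V$ is finite-dimensional, contains the constants, and satisfies
$$\|v_h\|_V\le Ch^{-1}\|v_h\|_H,\qquad\inf_{v_h\in V_h}\big(\|v-v_h\|_V+h^{-1}\|v-v_h\|_H\big)\le Ch^\theta|v|_{1+\theta}\tag{5.1}$$
for a fixed $\theta\in(0,\frac12)$. Linear elements on quasi-uniform meshes of a polyhedron are an example.

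The ensemble consists of the $y_j$ and $\bar\partial y_j$, and $y^\ell$ denotes the POD Galerkin solution. The sum defining the EOD in [6, (5.3)] telescopes. In the time-discrete $V$-norm it is
$$EOD(\ell)=\frac1\ell\ln\frac{\|y-y^1\|_{\tau,V}^2}{\|y-y^{\ell+1}\|_{\tau,V}^2}.$$

**Theorem 5.1.** *Under these assumptions let $L=-\ln\max\{\tau,h^2\}\to\infty$ and $\ell/L^2\to\kappa\in(0,\infty)$. With $\Phi$ from (4.10),*
$$\frac{\ln\lambda_\ell}L\to\Phi(\kappa),\qquad\frac{\ln\|y-y^\ell\|_{\tau,V}^2}L\to\min\{0,\Phi(\kappa)\},\qquad L\cdot EOD(\ell)\to\Big(\pi^2-\frac1{4\kappa}\Big)_+ .$$
*If $\kappa<1/(4\pi^2)$, then $\|y^\ell\|_{\tau,V}\to0$.*

*Proof.* Unless stated otherwise, $A$, $R$, $\mathcal L_f$ and the spectral measures refer to the Galerkin operator in $V_h$. Estimates (2.1), (2.3) and (4.4) remain valid, by the min–max principle and (2.2). By (5.1), all points $\xi(\omega_n)$ are at most $L+C$. Write $\nu=\nu_{Bg(0)}$ and $\gamma=\|g(0)\|^2_{L^2(\Gamma)}$.

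*Step 1: mass of short intervals.* Let $(\ln x)/L$ range in a compact subset of $(0,1)$. Put $\epsilon=L^{-2}/4$ and $k^2=x(-1+\mathrm i\epsilon^3)$, so that $\beta\ge cL^{-6}$. We claim that, uniformly in $x$,
$$\int\frac{d\nu}{\omega+k^2}=\frac{\gamma+o(1)}k.\tag{5.2}$$
For $h=0$ this is Lemma 4.1.

For $h>0$, let $w\in V$ solve the continuous problem $(A+k^2)w=Bg(0)$, and let $w_h$ be its Galerkin approximation. By (2.3) and (4.1), $|w|_{1+\theta}\le C\beta^{-1}|k|^{\theta-1/2}$. The form is coercive in modulus for $\|\cdot\|_k$, with constant $\beta$. Galerkin orthogonality, Céa's lemma and (5.1) give
$$|\langle Bg(0),w-w_h\rangle|\le\|w-w_h\|_k^2\le C\beta^{-4}(h|k|)^{2\theta}|k|^{-1}.$$
Since $h|k|\le e^{-cL}$, (5.2) follows.

Taking imaginary parts in (5.2), we find
$$\int\frac{\epsilon^3x\,d\nu}{(\omega-x)^2+\epsilon^6x^2}=(\gamma+o(1))x^{-1/2}.$$
For $|\omega-x|>\epsilon x$ the integrand is at most $9\epsilon/(\omega+x)$, so this region contributes $O(\epsilon x^{-1/2})$. Everywhere the integrand is at most $1/(\epsilon^3x)$. Hence
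$$\nu\big([(1-\epsilon)x,(1+\epsilon)x]\big)\ge cL^{-6}x^{1/2}.\tag{5.3}$$

*Step 2: reduction to a layer.* Let $\vartheta=0$, or $\vartheta=e^{\delta L}$ with fixed $\delta\in(0,1)$. Let $\mathcal Z_\vartheta$ have the columns $\sqrt\tau(\bar\partial y_j-\vartheta y_j)$, $1\le j\le m$, followed by zeros. Put $d=\lfloor L^{9/8}\rfloor$ and $\Lambda=L^{5/4}$.

Truncate the Chebyshev series of $g$ at degree $d$, and add a constant to restore the value at $0$. The resulting polynomial $g_d$ is uniformly bounded on a fixed complex neighbourhood of $[0,T]$. It approximates $g$ on $[0,T]$ within $Ce^{-cd}$. Solutions of (3.1) starting from zero satisfy $\|\bar\partial v\|_{\tau,V}\le Ce^L\|f\|_{\tau,V'}$, by (3.2) and, if $h^2>\tau$, the inverse inequality. Replacing $g$ by $g_d$ thus changes $\mathcal Z_\vartheta$ by $O(e^{-cd})$ in the Hilbert–Schmidt norm.

Let $\Pi$ be the spectral projection onto $\omega>\Lambda$. By (2.1), $I-\Pi$ has rank $O(L^{15/8})$. With $f=\Pi Bg_d$, the polynomial
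$$v(t)=\sum_{i=0}^d(-1)^iA^{-i-1}\bar\partial^{\,i}f(t)$$
solves $\bar\partial v+Av=f$. The projected states for $g_d$ are therefore $v(t_j)-R^jv(0)$.

Put $\tilde b=Av(0)$. Since $d\tau\to0$, Cauchy's estimates give $|\bar\partial^{\,i}f(0)|_{-1}\le C^{i+1}i!$ for $i\le d$. Hence
$$\|\tilde b-\Pi Bg(0)\|_V\le C\sum_{i=1}^d(Cd/\Lambda)^{i-1}\le C.$$
So $\nu_{\tilde b}$ satisfies (2.3) and (5.3), with other constants.

Let $F=(I+\vartheta A^{-1})\tilde b$. The columns $j>m$ of $\mathcal L_F$ have Hilbert–Schmidt norm at most $(1+\tau\Lambda)^{-m}e^{CL}=O(e^{-cd})$. The polynomial part has rank at most $d+1$. Altogether,
$$\mathcal Z_\vartheta=\mathcal L_F+\mathcal E_1+\mathcal E_2,\qquad\operatorname{rank}\mathcal E_1=o(L^2),\qquad\|\mathcal E_2\|_{HS}=O(e^{-cL^{9/8}}).$$

By (4.7) and (5.3), the measure $\mathfrak m_F$ satisfies (4.8). Here $\varphi(x)=x/2$ if $\vartheta=0$, and $\varphi(x)=x/2+2(\delta-x)_+$ otherwise. Denote the level in Lemma 4.3 for the second function by $\Phi_\delta(\kappa)$. The perturbations $\mathcal E_1$ and $\mathcal E_2$ do not affect the limits in that lemma, so (4.6) gives
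$$\frac1L\ln\sum_{i>\ell}s_i(\mathcal Z_\vartheta)^2\to\begin{cases}\Phi(\kappa),&\vartheta=0,\\ \Phi_\delta(\kappa),&\vartheta=e^{\delta L}.\end{cases}\tag{5.4}$$

*Step 3: eigenvalues.* Since $y_j=\tau\sum_{i\le j}\bar\partial y_i$,
$$\sum_{i>\ell}s_i(\mathcal Z_0)^2\le\sum_{i>\ell}\lambda_i\le(1+T^2)\sum_{i>\ell}s_i(\mathcal Z_0)^2 .$$
As $\Phi$ is strictly decreasing, the argument (4.11) gives $L^{-1}\ln\lambda_\ell\to\Phi(\kappa)$.

*Step 4: errors.* Let $\kappa<1/(4\pi^2)$, so that $\lambda_\ell\to\infty$. By (4.12), (3.2) and (4.4), $\mathcal Y$ is uniformly bounded as an operator into $H$. Proposition 3.1 b) gives $\|y^\ell\|_{\tau,V}\to0$. Since $\lambda_1\to\infty$, also $\|y^1\|_{\tau,V}\to0$. The norms $\|y\|_{\tau,V}$ are bounded. They are also bounded away from zero, because the discrete solutions converge weakly to the nonzero exact solution. This proves the error asymptotics in this case.

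Let $\kappa\ge1/(4\pi^2)$. The upper bound follows from Proposition 3.1 a). For the lower bound we use
$$\Big(\sum_{i>\ell}s_i(\mathcal Z_\vartheta)^2\Big)^{1/2}\le\|(I-\mathcal P^\ell)\mathcal Z_\vartheta\|_{HS}\le\Big(\sum_{i>\ell}\lambda_i\Big)^{1/2}+\vartheta\|y-y^\ell\|_{\tau,V}.$$
Since $\Phi(\kappa)\le0$, we have $\Phi_\delta(\kappa)>\Phi(\kappa)$. By (5.4), the first term on the right is negligible compared with the left-hand side. Thus $\|y-y^\ell\|_{\tau,V}^2\ge e^{(\Phi(\kappa)-2\delta)L}$ for large $L$. Let $\delta\to0$.

The formula for the EOD follows from the error asymptotics and $\|y-y^1\|_{\tau,V}\asymp1$. ☐

### 5.2. The rotating nozzle

In Run 3 of [6], $\Omega$ is an annular cylinder, $T=1$, $z=1$ and $u_a<0<u_b$. The profile $g\ge0$ is a Gaussian on a rotationally invariant part of the boundary, and it circles the axis once at constant speed.

**Proposition 5.2.** *In this example $\bar u(0)\ne0$ and $r=1$ for every $\sigma>0$. Hence $\ell_*=(\frac1{4\pi^2}+o(1))\ln^2(1/\tau)$, and the two limits $\bar u$ and $u_\circ=0$ in Theorem 4.7 are different.*

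*Proof.* Let $U_t$ be the rotation by the angle $2\pi t$. It is unitary in $H$, commutes with $A$, and satisfies $b(t)=U_tb(0)$.

Suppose that $\bar u(0)=0$. Define an admissible control by $u_\epsilon(t)=\bar u(t+\epsilon)$ for $t<T-\epsilon$ and $u_\epsilon(t)=0$ afterwards. Then $\|u_\epsilon\|_{\mathcal U}\le\|\bar u\|_{\mathcal U}$. Since $z$ is constant,
$$z-Su_\epsilon=U_{-\epsilon}e^{-\epsilon A}\Big(q+\int_0^\epsilon\bar uK\,dt\Big).$$
The integral is $o(\epsilon)$ in $H$, so
$$\|z-Su_\epsilon\|_H^2=\|q\|_H^2-2\epsilon\,a(q,q)+o(\epsilon).$$
Optimality forces $a(q,q)=0$, and $q$ is constant.

As $\int_\Gamma g(t)$ does not depend on $t$, (2.4) shows that $\bar u$ is constant, hence zero. But then $q=1$, and (2.4) gives $\bar u>0$. This contradiction proves $\bar u(0)\ne0$. Finally, $g_2=-\bar u(T)g(0)$ is a multiple of $g_1\ne0$. ☐

**Remark 5.3.** These results are asymptotic. For the step sizes $1/249$ and $1/499$ used in [6], the leading term $\ln^2(1/\tau)/(4\pi^2)$ is below one, so there is no conflict with the accuracy reported there for $\ell=15$. On a fixed mesh the parameter $L$ of Theorem 5.1 stays bounded. We have proved the finite element version for the state equation only. ◊
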